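\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}

\title{A Faster Strongly Polynomial Algorithm for\\ General Linear Arrow-Debreu Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic, strongly polynomial algorithm that computes an exact equilibrium of an irreducible linear Arrow-Debreu market with arbitrary endowments. If the market has $\nu$ agents and goods in total and $\mu$ nonzero utilities and endowments, the algorithm performs $O(\nu^2\mu\log^2\nu\,\log(2\mu/\nu))$ arithmetic operations. This is $O(\nu^3\log^2\nu)$ when $\mu=O(\nu)$, and it is always $O(\nu^4\log^3\nu)$. The algorithm of Chaudhury and Mehlhorn for the same markets performs $O(\nu^6\log(\nu UW))$ operations on integral utilities up to $U$ and integral endowments up to $W$. Our algorithm alternates between a push-relabel method that halves the error of an approximate equilibrium and a jump to prices read off from a packing of spanning trees.
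\end{abstract}

\section{Introduction}

A linear Arrow-Debreu market consists of agents $b_1,\dots,b_n$ and divisible goods $g_1,\dots,g_m$. Agent $b_i$ is endowed with $w_{ij}\ge0$ units of $g_j$ and values each unit of $g_j$ at $u_{ij}\ge 0$. All these numbers are rational. An \emph{equilibrium} consists of prices $p_j>0$ and payments $f_{ij}\ge0$ with the following properties.
\begin{enumerate}
\item[a)] $\sum_i f_{ij}=\sum_i w_{ij}p_j$ for every $j$. \hfill(supply meets demand)
\item[b)] $\sum_j f_{ij}=\sum_j w_{ij}p_j$ for every $i$. \hfill(spending equals income)
\item[c)] If $f_{ij}>0$, then $u_{ij}/p_j\ge u_{i\ell}/p_\ell$ for every $\ell$. \hfill(purchases are optimal)
\end{enumerate}
We use the assumptions of Chaudhury and Mehlhorn~\cite{CM}. Every good has positive supply and is valued by somebody, and every agent values some good. Moreover, every nonempty proper subset of the agents has a member who values a good that is partly owned outside the subset. We call such a market \emph{irreducible}. We write $\nu=n+m$, and $\mu$ for the total number of nonzero entries of $u$ and $w$. Then $\nu\le\mu\le 2nm$. For integral data, $U$ and $W$ denote the largest entries of $u$ and $w$.

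Throughout, we count arithmetic operations and comparisons. An algorithm is \emph{strongly polynomial} if this count is polynomial in $\nu$ and all numbers that occur have length polynomial in the length of the input.

The model goes back to Walras~\cite{Walras}. Arrow and Debreu~\cite{AD} proved a general existence theorem, and the work of Gale~\cite{Gale} shows that every irreducible linear market has an equilibrium. Eaves~\cite{Eaves} gave a finite algorithm. Polynomial algorithms came first from convex optimization~\cite{Jain,Ye}. Along this line, Jiang, Lee, Song and Wong~\cite{JLSW} report $O(n^2\mu\log(nU))$ operations for the special case in which each agent is the sole owner of one good. Auctions and other ascending-price methods are studied in~\cite{GK,BGH}.

For the special case, Duan and Mehlhorn~\cite{DM} found a combinatorial polynomial algorithm, and Duan, Garg and Mehlhorn~\cite{DGM} accelerated it. Chaudhury and Mehlhorn~\cite{CM} extended the faster algorithm to arbitrary endowments, with $O(\nu^6\log(\nu UW))$ operations. Garg and V\'egh~\cite{GV} gave the first strongly polynomial algorithm. Their 2018 preprint states the bound $O(n^9\mu\log^2n)$ for the special case. General endowments are then handled by a reduction that creates one agent for every nonzero $w_{ij}$.

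\paragraph*{Our Contribution:}
We compute an exact equilibrium of any irreducible market by a deterministic, strongly polynomial algorithm with
\[
O\bigl(\nu^2\mu\,\log^2\nu\,\log(2\mu/\nu)\bigr)
\]
operations (Theorem~\ref{main}). Up to logarithms, this improves the operation count of~\cite{CM} by a factor $\nu^2$ for dense square markets and by a factor $\nu^3$ for markets with $\mu=O(\nu)$. It also removes the dependence on $U$ and $W$. In the special case it improves the bound quoted from~\cite{GV} by a factor $\Omega(n^7/\log n)$, and it replaces the factor $\log(nU)$ of~\cite{JLSW} by at most $\log^3 n$. We make no claim about the number of bit operations beyond its being polynomial.

The algorithm rests on two ideas. First, we let money be conserved exactly and allow a small \emph{relative} error in every payment to an owner. For this kind of approximate equilibrium, the cost scaling method of Goldberg and Tarjan~\cite{GT} can be adapted, and it halves the error in $O(\nu\mu\log\nu)$ operations. The resulting procedure can be viewed as a scaled auction, in the spirit of~\cite{GK}. Second, we skip all precisions at which little happens. Each spanning tree of the agent-good pairs still under consideration proposes relative prices, and we jump to the medians of the proposals of many trees. The error after a jump can only be explained if half of the trees in some packing contain a pair that we are about to discard. This happens $O(\nu\log(2\mu/\nu))$ times.

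Several tools come from earlier work. Discarding edges of large slack is due to Tardos~\cite{Tardos}. The alternation between a jump and a weakly polynomial routine, and the comparison of price vectors through level sets of their ratio, appear in~\cite{GV}. There, progress consists of finding edges that are tight in equilibrium. Greedy tree packings are analyzed in~\cite{Thorup}, and edge strengths are from~\cite{BK}. Our initialization contracts cycles as in algorithms for branchings~\cite{Edmonds} and max-balancing~\cite{SS}.

\section{Computing an equilibrium of the general market}

We begin by writing an equilibrium as a circulation. The \emph{market graph} has the agents and the goods as its node set $V$. It has a \emph{utility edge} $e=(b_i,g_j)$ with coefficient $u_e=u_{ij}$ whenever $u_{ij}>0$, and an \emph{ownership edge} $e=(g_j,b_i)$ with coefficient $w_e=w_{ij}$ whenever $w_{ij}>0$. These edges form the sets $E_u$ and $E_w$. By irreducibility the graph is strongly connected.

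A \emph{label vector} is a positive vector $x$ indexed by $V$. The label of a good is its price, and the label of an agent is the money she pays per unit of utility. For an edge $e=(y,z)$ we define
\[
\text{the \emph{slack} } s_e(x)=\frac{x_z}{u_ex_y}\ \text{ if } e\in E_u,
\qquad
\text{the \emph{value} } v_e(x)=w_ex_y\ \text{ if } e\in E_w .
\]
Let $A\subseteq E_u$, let $f$ be a nonnegative flow on $A\cup E_w$, and let $\gamma\ge1$. The pair $(x,f)$ is \emph{$\gamma$-feasible} for $A$ if
\begin{align}
s_e(x)&\ge1/\gamma &&\text{for all } e\in A, \label{F1}\\
s_e(x)&\le\gamma &&\text{for all } e\in A \text{ with } f_e>0, \label{F2}\\
v_e(x)/\gamma\le f_e&\le\gamma\, v_e(x) &&\text{for all } e\in E_w. \label{F3}
\end{align}
The \emph{surplus} of a node is its inflow minus its outflow. A flow is a \emph{circulation} if all surpluses vanish. We call $x$ \emph{$\gamma$-good} for $A$ if $(x,f)$ is $\gamma$-feasible for some circulation $f$. Both notions remain true when $\gamma$ increases. We omit ``for $A$'' when the set is clear.

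\begin{observation}\label{circ}
The equilibria are exactly the restrictions, to the goods and the utility edges, of the pairs $(x,f)$ that are $1$-feasible for $E_u$ and in which $f$ is a circulation.
\end{observation}
\begin{proof}
With $f_e=v_e(x)$ on $E_w$, conservation at the goods is a) and conservation at the agents is b). Conditions \eqref{F1} and \eqref{F2} imply c). Conversely, c) implies them if $b_i$ receives the label $\min\{p_j/u_{ij}:u_{ij}>0\}$.
\end{proof}

For the analysis we fix one such pair $(x^*,f^*)$. We use the following known results.

\begin{fact}\label{tools}
\leavevmode
\begin{enumerate}
\item[(i)] {\rm\cite{ST}} A rooted forest on $\nu$ nodes with arc capacities can be maintained in $O(\log\nu)$ amortized time per operation. The operations are: link, cut, find the root, find an arc of least capacity on a path to the root, and add a number to all capacities on such a path.
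\item[(ii)] {\rm\cite{ST,Orlin}} On $\nu$ nodes and $O(\mu)$ arcs, a maximum flow can be found in $O(\nu\mu\log\nu)$ operations. Hence so can a circulation between given lower and upper bounds, if there is one. An uncapacitated minimum cost flow can be found in $O(\nu\log\nu\,(\mu+\nu\log\nu))$ operations. These algorithms are strongly polynomial.
\item[(iii)] {\rm\cite{NW,Tutte}} A $2\kappa$-edge-connected multigraph has $\kappa$ edge-disjoint spanning trees.
\end{enumerate}
\end{fact}

\subsection{The Algorithm}

Algorithm~\ref{alg} maintains a shrinking set $A$ of utility edges that contains every utility edge used by $f^*$. We explain its ingredients in turn: scaling phases, tree packings, the candidate, and the error estimate.

\begin{algorithm}[ht]
\caption{Exact equilibrium of an irreducible linear market}\label{alg}
\begin{algorithmic}[1]
\State $A\gets E_u$; \ $x\gets$ a $2$-good label vector (Lemma~\ref{init}); \ $\eps\gets1$.
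\Loop
  \State Do $\lceil\log_2(200\mu\nu^3)\rceil$ times: $\eps\gets\eps/2$; \ $x\gets\textsc{Scale}(x,1+\eps)$.\label{l:scale}
  \State Delete from $A$ every edge $e$ with $s_e(x)>(1+\eps)^{4\nu}$.\label{l:delete}
  \State Discard the expired packings, and pack every component that has no packing.\label{l:pack}
  \State $x\gets$ the candidate.\label{l:cand}
  \State If $x$ is $1$-good, extract an equilibrium (Lemma~\ref{extract}) and stop.
  \State $\eps\gets$ an error estimate for $x$ (Lemma~\ref{estimate}).
\EndLoop
\end{algorithmic}
\end{algorithm}

\paragraph*{Scaling Phase:}
The procedure $\textsc{Scale}(x,\gamma)$, for $\gamma>1$, turns a $\gamma^2$-good vector into a $\gamma$-good one. It needs no flow as input. It first divides the label of every agent by $\gamma^2$, and sets $f_e=v_e(x)$ on $E_w$ and $f_e=0$ on $A$. Now the agents have positive surplus and the goods have negative surplus. At any moment, the \emph{admissible arcs} are
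\begin{itemize}
\item the edges $e\in A$ with $s_e(x)<1$, with unlimited capacity,
\item the reversals of the edges $e\in A$ with $s_e(x)>1$ and $f_e>0$, with capacity $f_e$, and
\item the edges $e\in E_w$ with $f_e<v_e(x)$, with capacity $v_e(x)-f_e$.
\end{itemize}
Sending flow along the reversal of $e$ decreases $f_e$. We keep a forest of admissible arcs, directed towards the roots and initially without arcs. An arc leaves the forest when its capacity drops to zero. As long as some node $a$ has positive surplus, we find the root $y$ of its tree and apply the first rule that fits.
\begin{enumerate}
\item \emph{Augment.} If $y$ has negative surplus, send flow along the tree path from $a$ to $y$ until an arc is saturated or one of the two surpluses becomes zero.
\item \emph{Extend.} If there is an admissible arc $(y,z)$, choose one. If $z$ lies in another tree, add the arc to the forest. Otherwise it closes a cycle with the tree path from $z$ to $y$; send flow around this cycle until an arc is saturated.
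\item \emph{Raise.} Multiply $x_y$ by $\gamma$, and remove the arcs entering $y$ from the forest.
\end{enumerate}
Every cycle passes through a good, and the arcs leaving a good have finite capacity. So the second rule is well defined.

\paragraph*{Components and Packings:}
A \emph{component} is a connected component of the undirected graph $(V,A)$. We number the nodes and call the first node of a component its \emph{leader}. To \emph{pack} a component we compute $t=\nu\lceil\log_2\mu\rceil$ spanning trees of it, one after the other. Each is a minimum spanning tree, where the weight of an edge is the number of earlier trees of this packing that contain it. Ties are broken by a fixed order of the edges.

Each tree $T$ determines a unique positive vector $\pi^T$ on the component that equals $1$ at the leader and gives slack $1$ to all edges of $T$. We let $\pi_y$ be the median, that is, the $\lceil t/2\rceil$-th smallest, of the $t$ numbers $\pi^T_y$. A packing \emph{expires} once at least half of its trees contain an edge that is no longer in $A$. In particular it expires when its component splits. Until then, its trees and medians stay unchanged.

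\paragraph*{The Candidate:}
Let $c(y)$ be the leader of the component of $y$. The \emph{candidate} is the vector
\[
\hat x_y=\xi_{c(y)}\,\pi_y ,
\]
where the factors $\xi$ are chosen so that every component $C$ is balanced:
\begin{equation}\label{balance}
\sum_{e\in E_w \text{ entering } C}v_e(\hat x)=\sum_{e\in E_w\text{ leaving } C}v_e(\hat x).
\end{equation}
A \emph{block} is a connected component of the undirected graph $(V,A\cup E_w)$. We normalize by requiring $\xi=1$ at the first node of each block.

These equations have a unique solution, and it is positive. Indeed, $f^*$ is supported on $A\cup E_w$. After contracting the components it becomes a circulation that is positive on all ownership edges. Each contracted block is therefore strongly connected, and on it \eqref{balance} is the stationary equation of an irreducible continuous-time Markov chain.

\paragraph*{The Error Estimate:}
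An \emph{error estimate} for $x$ is a number $\eps\in(0,1]$ such that $x$ is $(1+\eps)$-good, but is not $(1+\eps')$-good for any $\eps'$ with $0\le\eps'<\eps/(2\mu)$.

\subsection{Analysis of the Algorithm}

Two features of the market keep us from simply quoting the theory of minimum cost flows. First, the bounds \eqref{F3} move with the labels. Admissible arcs can thus form cycles, and the usual bound on the number of raises needs a new proof. Second, the method of~\cite{Tardos} guarantees only one discarded edge per iteration, which would allow $\mu$ iterations. Lemma~\ref{compare} deals with the first point and Lemma~\ref{count} with the second.

\subsubsection{Comparing Two Label Vectors}

The next lemma holds in every directed multigraph with at most $\nu$ nodes whose edges are utility edges or ownership edges. It does not use that the graph is bipartite.

\begin{lemma}\label{compare}
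Let $(x,f)$ and $(x',f')$ be $\gamma$-feasible, let $f$ be a circulation, and put $\rho_y=x'_y/x_y$.
\begin{enumerate}
\item[(i)] If $y$ has positive surplus under $f'$, then $\rho_y\le\gamma^{4\nu}\rho_z$ for some $z$ with negative surplus under $f'$.
\item[(ii)] If $f'$ is a circulation, and $y$ and $z$ are joined by an undirected path of edges with $f_e+f'_e>0$, then $\rho_y\le\gamma^{4\nu}\rho_z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $\rho_y>\gamma^{4\nu}\rho_z$ for two nodes $y$ and $z$. Then two consecutive values of $\rho$ in $[\rho_z,\rho_y]$ have ratio greater than $\gamma^4$. Let $\lambda$ be their geometric mean, and let $S$ be the set of nodes with $\rho>\lambda$. Then $y\in S$ and $z\notin S$. Moreover $\rho>\lambda\gamma^2$ on $S$ and $\rho<\lambda/\gamma^2$ outside $S$.

An ownership edge $e$ leaving $S$ satisfies
\[
f'_e\ge v_e(x')/\gamma>\lambda\gamma\, v_e(x)\ge\lambda f_e .
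\]
In the same way, an ownership edge entering $S$ satisfies $f'_e<\lambda f_e$. A utility edge leaving $S$ has $s_e(x)>\gamma^4s_e(x')\ge\gamma$, and hence $f_e=0$. A utility edge entering $S$ has $s_e(x')>\gamma^4s_e(x)\ge\gamma$, and hence $f'_e=0$.

Thus $f'-\lambda f$ is nonnegative on the edges leaving $S$ and nonpositive on those entering $S$. On such an edge it vanishes only if $f_e=f'_e=0$. Since $f$ is a circulation, the total surplus of $S$ under $f'$ is at most zero, and it is negative if some edge across the cut has $f_e+f'_e>0$. This proves (ii).

For (i), let $z$ maximize $\rho$ among the nodes of negative surplus. If the claim failed, $S$ would contain $y$ and no node of negative surplus, so its total surplus would be positive.
\end{proof}

\subsubsection{The Cost of a Scaling Phase}

\begin{lemma}\label{phase}
If $x^0$ is $\gamma^2$-good, then $\textsc{Scale}(x^0,\gamma)$ returns a $\gamma$-good vector. It raises each node at most $8\nu+3$ times and performs $O(\nu\mu\log\nu)$ operations.
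\end{lemma}
\begin{proof}
We first check that $(x,f)$ is always $\gamma$-feasible, with $f_e\le v_e(x)$ on $E_w$. This holds at the start, when all slacks in $A$ are at least $1$. Sending flow along admissible arcs preserves it. A node is raised only if no admissible arc leaves it. For an agent this means that her edges in $A$ have slack at least $1$, so afterwards they have slack at least $1/\gamma$. For a good it means that its utility edges with positive flow have slack at most $1$ and its ownership edges have $f_e=v_e(x)$. Afterwards these slacks are at most $\gamma$, and $f_e=v_e(x)/\gamma$. No other condition is endangered by a raise. When the procedure stops, no surplus is positive, so $f$ is a circulation.

Next we bound the raises. Surpluses only move towards zero, and a node of negative surplus is never raised. Hence every node of negative surplus is a good that still has its label from $x^0$. Suppose that $y$ is about to be raised. Its surplus is nonnegative, and a path of admissible arcs, possibly empty, leads to it from a node of positive surplus. Sending a small enough amount along this path would give a $\gamma$-feasible pair in which $y$ has positive surplus and the same nodes have negative surplus. We compare this pair with $x^0$ and its circulation. Lemma~\ref{compare}(i), with parameter $\gamma^2$, yields $x_y\le\gamma^{8\nu}x^0_y$. Since $x_y\ge x^0_y/\gamma^2$ at the start, $y$ is raised at most $8\nu+3$ times.

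An inadmissible arc can become admissible only when its tail is raised. For an edge of $A$, this is because its slack falls only when its agent is raised. For an ownership edge, it is because its flow never decreases and its value depends only on its tail. For the reversal of $e\in A$, note that $f_e$ increases only while $s_e(x)<1$, and that $s_e(x)$ increases only when the good is raised.

Consequently each node scans its arcs once between two of its raises, and each arc is saturated $O(\nu)$ times. A forest arc stays admissible until it is saturated or its head is raised, and in both cases we remove it. So there are $O(\nu\mu)$ scanning steps, saturations and removals, and hence $O(\nu\mu)$ insertions into the forest. Each time flow is sent, an arc is saturated or a surplus becomes zero for good. Fact~\ref{tools}(i) now gives the bound.

Finally, the data structure can store the flow on an arc of unlimited capacity by means of a finite upper bound. Agents have nonnegative surplus, so no edge ever carries more than $\gamma^{8\nu+1}\sum_{e\in E_w}v_e(x^0)$, and twice this number will do.
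\end{proof}

\subsubsection{The Initial Labels}

Scaling from arbitrary labels would take a number of phases that depends on the data. We therefore construct the first vector directly.

\begin{lemma}\label{init}
A vector that is $2$-good for $E_u$ can be computed in $O(\nu\mu\log^2\nu)$ operations.
\end{lemma}
\begin{proof}
We first find a $\mu$-good vector. Call a utility edge \emph{firm} if its slack is $1$, and an ownership edge \emph{firm} if its value is at least $1$. We maintain labels and a partition of $V$ into clusters such that
\begin{itemize}
\item all slacks are at least $1$,
\item ownership edges between different clusters have value at most $1$, and
\item each cluster is strongly connected by the firm edges inside it.
\end{itemize}
We start with singletons, $x_{g_j}=1/\max_iw_{ij}$, and $x_{b_i}=\min\{x_{g_j}/u_{ij}:u_{ij}>0\}$.

While some ownership edge joins two clusters, we multiply the labels in each cluster $C$ by a factor $\lambda_C$. The factors form the greatest solution of
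\[
\lambda_C\le s_e(x)\,\lambda_D\quad(e\in E_u\text{ from }C\text{ to }D\ne C),
\qquad
\lambda_C\le1/v_e(x)\quad(e\in E_w\text{ leaving }C).
\]
This is a shortest path problem with multiplicative lengths, all at least $1$. By strong connectivity, utility edges lead from every cluster to a cluster with an outgoing ownership edge. So the factors are finite and at least $1$, and Dijkstra's algorithm finds them. The three properties are preserved. Moreover, the first edge of the shortest path of each cluster is now a firm edge leaving that cluster. These edges contain a directed cycle of clusters, and we merge the clusters on one such cycle. There are fewer than $\nu$ merges, at a total cost of $O(\nu\mu\log\nu)$.

Consider an ownership edge $e$ at the moment when its ends are merged. Its value is at most $1$, and it closes a directed cycle with firm edges of the new cluster. On this cycle all utility edges have slack $1$ and all ownership edges have value at least $v_e(x)$. This remains true, because the cluster is scaled uniformly from then on. At the end, send $v_e(x)$ around this cycle for every $e\in E_w$. The sum is a circulation whose flow on each ownership edge lies between its value and $\mu$ times its value. So $x$ is $\mu$-good.

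Let $h$ be least with $2^{2^h}\ge\mu$. Scaling phases with $\gamma=2^{2^{h-1}},\dots,4,2$ make $x$ $2$-good.
\end{proof}

\subsubsection{The Error of the Candidate}

\begin{lemma}\label{cand}
Let $x$ be $\gamma$-good for $A$. Suppose that in the packing of every component, more than half of the trees consist of edges $e\in A$ with $s_e(x)\le\gamma^{4\nu}$. Then the candidate $\hat x$ is $\gamma^{40\nu^3}$-good for $A$.
\end{lemma}
\begin{proof}
Let $f$ be a circulation such that $(x,f)$ is $\gamma$-feasible, and put $\theta=\gamma^{4\nu^2}$. For a tree $T$ and a node $y$ of $T$, the number $x_y/(x_{c(y)}\pi^T_y)$ is a product of slacks $s_e(x)$ and their inverses, taken along the path from $c(y)$ to $y$. For the trees in the hypothesis these slacks lie in $[1/\gamma,\gamma^{4\nu}]$, so the product lies in $[1/\theta,\theta]$. These trees form a majority. Therefore the median satisfies
\begin{equation}\label{shape}
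1/\theta\le\frac{x_y}{x_{c(y)}\,\pi_y}\le\theta\qquad\text{for all } y\in V.
\end{equation}

Contract every component to its leader, drop the utility edges, and give the ownership edge $e=(y,z)$ the coefficient $w_e\pi_y$. In this multigraph $f$ is a circulation, and by \eqref{shape} it is $\gamma\theta$-feasible with the labels $x_c$. By \eqref{balance}, the values $v_e(\hat x)$ also form a circulation, which is $1$-feasible with the labels $\xi_c$. Lemma~\ref{compare}(ii) shows that $x_c/\xi_c$ varies by a factor of at most $(\gamma\theta)^{4\nu}$ among the leaders of a block.

Scaling $x$ and $f$ by a common factor on one block preserves $\gamma$-feasibility for $A$. So we may assume that $x_c=\xi_c$ for one leader in each block. Together with \eqref{shape}, this gives $1/\Theta\le x_y/\hat x_y\le\Theta$ for all $y$, where $\Theta=\theta(\gamma\theta)^{4\nu}$. Replacing $x$ by $\hat x$ changes slacks and values by factors of at most $\Theta^2$. Hence $(\hat x,f)$ is feasible with parameter
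\[
\gamma\,\Theta^2=\gamma^{32\nu^3+8\nu^2+8\nu+1}\le\gamma^{40\nu^3},
\]
where we used $\nu\ge2$.
\end{proof}

The candidate may be far more accurate than Lemma~\ref{cand} promises. To profit from this we must find out how accurate it is. We replace the largest relative error in \eqref{F3} by the sum of these errors, which turns the question into a minimum cost flow problem.

\begin{lemma}\label{estimate}
Given a $2$-good vector $x$, we can find in $O(\nu\mu\log^2\nu)$ operations either a circulation $f$ such that $(x,f)$ is $1$-feasible, or an error estimate for $x$.
\end{lemma}
\begin{proof}
Sort the numbers $0$, $1$, and those numbers $\max\{s_e(x),1/s_e(x)\}-1$ with $e\in A$ that are at most $1$. For a given $\gamma$, one maximum flow computation decides whether $x$ is $\gamma$-good. If $x$ is $1$-good we are done. Otherwise binary search finds consecutive numbers $\alpha<\beta$ in the list such that $x$ is $(1+\beta)$-good but not $(1+\alpha)$-good.

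If \eqref{F1} fails for $\gamma=1+\alpha$, put $q=\infty$. Otherwise let
\[
q=\min_f\ \sum_{e\in E_w}\frac{|f_e-v_e(x)|}{v_e(x)} .
\]
Here $f$ has zero surplus everywhere, may have either sign on $E_w$, is nonnegative on the edges of $A$ with slack at most $1+\alpha$, and is zero elsewhere. The zero flow qualifies. This is an uncapacitated minimum cost flow problem: start from the flow $v_e(x)$ on $E_w$, and correct it along two opposite arcs of cost $1/v_e(x)$ for each $e\in E_w$, and along the permitted utility edges at cost zero. We return
\[
\eps=\min\{\beta,\max\{\alpha,2q\}\}.
\]

We claim that $x$ is $(1+\eps)$-good. This is clear if $\eps=\beta$. Otherwise $q<1/2$, and a minimizer satisfies $1/(1+2q)\le1-q\le f_e/v_e(x)\le1+q$ on $E_w$, which proves the claim. In particular $\eps>\alpha\ge0$.

Now let $x$ be $(1+\eps')$-good with $\eps'<\eps$. Then $\alpha<\eps'<\beta$. As $\alpha$ and $\beta$ are consecutive, $x$ and its circulation satisfy \eqref{F1} and \eqref{F2} already for $\gamma=1+\alpha$. By \eqref{F3} we get $q\le\mu\eps'$, and hence $\eps\le2\mu\eps'$. So $\eps$ is an error estimate. The number of operations follows from Fact~\ref{tools}(ii).
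\end{proof}

\subsubsection{Bounding the Number of Iterations}

\begin{lemma}\label{invariant}
At the start of every iteration of Algorithm~\ref{alg}, the flow $f^*$ is supported on $A\cup E_w$, we have $0<\eps\le1$, and $x$ is $(1+\eps)$-good for $A$. In every iteration except the first, some packing expires.
\end{lemma}
\begin{proof}
The invariants hold initially. Consider an iteration that starts with $\eps=\eps_0$. Since $1+\eps\le(1+\eps/2)^2$, Lemma~\ref{phase} applies to each phase in line~\ref{l:scale}. After that line $x$ is $\gamma$-good, where $\gamma=1+\eps$ satisfies
\begin{equation}\label{small}
\gamma^{40\nu^3}\le\exp\bigl(\eps_0/(5\mu)\bigr)<1+\eps_0/(2\mu)<2 .
\end{equation}

A utility edge $e$ with $f^*_e>0$ has $s_e(x^*)=1$. Lemma~\ref{compare}(ii), applied to its two ends, gives $s_e(x)\le\gamma^{4\nu}$. So line~\ref{l:delete} keeps $e$. By \eqref{F2} it also keeps the edges used by the circulation of $x$, so $x$ is $\gamma$-good for the new set $A$.

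After line~\ref{l:pack}, more than half of the trees of every packing lie in $A$, and all edges of $A$ have slack at most $\gamma^{4\nu}$. By Lemma~\ref{cand} and \eqref{small}, the candidate in line~\ref{l:cand} is $2$-good. Thus Lemma~\ref{estimate} applies, and the invariants hold for the next iteration.

Suppose that the iteration is not the first and that no packing expires in it. Then the hypothesis of Lemma~\ref{cand} already holds just before line~\ref{l:delete}, for the old set $A$ and the old packings. So the old candidate is $\gamma^{40\nu^3}$-good for the old set $A$. By \eqref{small}, this contradicts the fact that $\eps_0$ is an error estimate for it.
\end{proof}

The \emph{strength} of an edge $e\in A$ is the largest $\kappa$ such that $e$ lies in a $\kappa$-edge-connected subgraph of $(V,A)$. This graph is simple, so $1\le\kappa<\nu$. Strengths do not increase as $A$ shrinks.

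\begin{lemma}\label{load}
An edge that has strength $\kappa$ when its component is packed lies in at most $4t/\kappa$ trees of the packing.
\end{lemma}
\begin{proof}
Let $H$ be a $\kappa$-edge-connected subgraph that contains the edge. During the construction of the packing, give an edge that has been used $\ell$ times the weight $2^\ell$. This does not change the order of the edges, so it yields the same minimum spanning trees. Let $\Phi$ be the total weight of $H$. Initially $\Phi\le\mu$.

Apply Fact~\ref{tools}(iii) to $H$ with every edge doubled. It shows that the minimum spanning tree of $H$ has weight at most $2\Phi/\kappa$. An edge of $H$ outside this tree comes last on some cycle, in the order by weight and tie-breaking. So it is not in the minimum spanning tree of the component either. Hence each tree of the packing multiplies $\Phi$ by at most $1+2/\kappa$.

If our edge is used $\ell$ times in all, then $2^\ell\le\mu(1+2/\kappa)^t$. Therefore $\ell\le\log_2\mu+3t/\kappa\le t/\nu+3t/\kappa\le4t/\kappa$.
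\end{proof}

\begin{lemma}\label{count}
At most $8\nu(1+\ln(\mu/\nu))$ packings expire. Hence the number of iterations and the number of packings built are $O(\nu\log(2\mu/\nu))$.
\end{lemma}
\begin{proof}
For a deleted edge $e$, let $\kappa_e$ be its strength just before the execution of line~\ref{l:delete} that deletes it. When a packing expires, the edges deleted from its component during its lifetime meet at least $t/2$ of its trees. By Lemma~\ref{load}, the sum of $1/\kappa_e$ over these edges is at least $1/8$. Each deleted edge is counted for at most one packing. It therefore suffices to bound the sum of $1/\kappa_e$ over all deleted edges.

For an integer $k\ge1$, let $D_k$ be the set of deleted edges with $\kappa_e\le k$. It contains no $(k+1)$-edge-connected subgraph on two or more nodes, because the first edge to be deleted from such a subgraph would have $\kappa_e>k$. So we can split $(V,D_k)$ into single nodes by $\nu-1$ successive cuts of at most $k$ edges each, and $|D_k|\le k\nu$. Thus the $j$-th smallest of the numbers $\kappa_e$ is at least $\max\{1,j/\nu\}$, and
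\[
\sum_e\frac1{\kappa_e}\le\sum_{j=1}^{\mu}\min\{1,\nu/j\}\le\nu\bigl(1+\ln(\mu/\nu)\bigr).
\]
The bound on the iterations follows from Lemma~\ref{invariant}. At most $\nu$ packings never expire.
\end{proof}

Solving \eqref{balance} from scratch in every iteration would be too slow for sparse markets. This is why we keep a packing until it expires.

\begin{lemma}\label{linalg}
Given the medians, all candidates can be computed in $O(\nu^3\log(2\mu/\nu))$ operations in total.
\end{lemma}
\begin{proof}
Write the equations for $\xi$ with a matrix $M$ whose rows and columns are indexed by $V$. The row of a leader is the equation \eqref{balance} of its component, except that the first node $c$ of each block has the row $\xi_c=1$. The omitted balance equation follows from the others in the block. The rows and columns of non-leaders are those of the identity matrix. The solution is unique, so $M$ is invertible. It can be written down in $O(\nu^2)$ operations.

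We maintain $M^{-1}$, starting with one inversion. Leaders remain leaders, and first nodes of blocks remain first nodes. Suppose that an iteration builds $r$ packings and increases the number of blocks by $r'$. Then $M$ changes only in the rows and columns of the $r$ leaders concerned, and in $r'$ further rows. The change is a product $YZ^{\top}$ of matrices with at most $2r+r'$ columns. The identity
\[
(M+YZ^{\top})^{-1}=M^{-1}-M^{-1}Y\,(I+Z^{\top}M^{-1}Y)^{-1}Z^{\top}M^{-1}
\]
applies because the old and the new matrix are both invertible. Evaluating it costs $O((r+r')\nu^2)$. The numbers $r'$ sum to at most $\nu$, and Lemma~\ref{count} bounds the sum of the numbers $r$.
\end{proof}

\subsubsection{Extraction of an Equilibrium and the Length of the Numbers}

The last candidate is an equilibrium of the market restricted to $A$. It remains to make sure that no agent prefers a deleted edge.

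\begin{lemma}\label{extract}
Suppose that $f^*$ is supported on $A\cup E_w$. Given a pair $(x,f)$ that is $1$-feasible for $A$ and in which $f$ is a circulation, an equilibrium of the original market can be computed in $O(\nu\mu)$ operations.
\end{lemma}
\begin{proof}
Partition $V$ into the connected parts of the support of $f$. Multiplying $x$ and $f$ on each part by a positive factor of its own keeps $f$ a circulation, and it preserves \eqref{F2} and \eqref{F3} for $\gamma=1$. We need factors that make the slack of every edge of $E_u$ at least $1$. They exist: by Lemma~\ref{compare}(ii) with $\gamma=1$, the ratio $x^*_y/x_y$ is constant on each part, and these constants qualify. Each requirement bounds the quotient of two factors, so the multiplicative version of the Bellman-Ford algorithm finds a solution. By Observation~\ref{circ} the scaled pair is an equilibrium.
\end{proof}

\begin{lemma}\label{bits}
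All numbers in the algorithm have length polynomial in the length of the input.
\end{lemma}
\begin{proof}
In the clustering process of Lemma~\ref{init}, any two labels in a cluster are linked by a chain of equations of the forms $s_e(x)=1$ and $v_e(x)=v_{e'}(x)$. This follows by induction: the edges of a merged cycle have slack $1$ or value $1$, and such equations survive uniform scaling. After each shortest path computation, every label is linked by such a chain to an equation $v_e(x)=1$. We may take a chain that repeats no node. So each label is a product of at most $2\nu$ input numbers and their inverses.

Each median $\pi_y$ is a product of fewer than $\nu$ utilities and their inverses. Hence the entries of $M$, of its inverse, of the matrices in the update formula, and of the candidate have polynomial length, with a bound that does not depend on the iteration. The same is true of the numbers in Lemma~\ref{estimate}, by Fact~\ref{tools}(ii).

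The algorithm runs only $O(\log\nu)$ scaling phases before it replaces $x$ by a candidate. Each phase multiplies a label by a power $\gamma^j$ with $|j|=O(\nu)$, where $\gamma$ has polynomial length. In a phase that starts from $x^0$, all flows and capacities are integer combinations of the $O(\nu\mu)$ numbers $v_e(x^0)\gamma^j$. They thus have a common denominator of polynomial length, and their magnitude was bounded in the proof of Lemma~\ref{phase}. Finally, the factors in Lemma~\ref{extract} are products of at most $\nu$ slacks of the last candidate.
\end{proof}

\subsection{Summary}

\begin{theorem}\label{main}
Consider an irreducible linear Arrow-Debreu market with $n$ agents, $m$ goods, and arbitrary nonnegative rational utilities and endowments, of which $\mu$ are nonzero. Let $\nu=n+m$. Algorithm~\ref{alg} is deterministic and strongly polynomial, and it computes exact equilibrium prices and payments with
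\[
O\bigl(\nu^2\mu\,\log^2\nu\,\log(2\mu/\nu)\bigr)
\]
arithmetic operations and comparisons.
\end{theorem}
\begin{proof}
By Lemmas~\ref{invariant} and~\ref{count}, the algorithm stops after $O(\nu\log(2\mu/\nu))$ iterations. By Lemma~\ref{extract} it returns an equilibrium.

An iteration runs $O(\log\nu)$ scaling phases, which cost $O(\nu\mu\log^2\nu)$ by Lemma~\ref{phase}. Its new packings need $t=O(\nu\log\nu)$ minimum spanning trees in each of several disjoint components. Together with the medians, they cost $O(\nu\mu\log^2\nu)$. Testing the candidate and estimating its error cost the same, by Lemma~\ref{estimate}.

Since $\mu\ge\nu$, the initialization (Lemma~\ref{init}), the linear algebra (Lemma~\ref{linalg}) and the extraction (Lemma~\ref{extract}) stay within the stated bound. Lemma~\ref{bits} bounds the length of the numbers.
\end{proof}

\end{document}
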